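# Short cycles and bounded irreversibility in low-rank Markov processes

Claude

*Autonomous unpublished manuscript*

## Abstract

State embedding methods assume a transition kernel of small rank $r$ and allow the process to be nonreversible. We ask how nonreversible such a process can be. We prove that its stationary transition law is a mixture of directed cycles of length at most $4r-2$, even on a continuous state space, and that length $2r$ can be necessary. Its sector constant is therefore $O(r)$, however slowly it mixes. For kernels with $r$ latent states the best constant is exactly $\cot(\pi/2r)$, about twice the value for chains with $r$ states. For an arbitrary kernel we prove the optimal bound $O(k/\sqrt{\gamma})$, where $\gamma$ is the spectral gap left after removing $k$ slow modes. Finally, slow time-averaged mixing of a rank-$r$ process is always explained, up to an optimal factor $O(r)$, by a metastable half-space of the state embedding.

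## 1 Introduction

Many time series carry probability currents and look different when played backwards. Let $\{X_t\}$ be a Markov process on $\Omega\subset\mathbb R^d$ with transition density $p(y|x)$. When $p$ has low rank, Sun, Duan, Gong and Wang [SDGW19] showed how to learn a low-dimensional embedding of the states and how to cluster them. A main feature of their theory is that it does not need reversibility. This raises a question about the model itself: *how much irreversibility does low rank leave room for?*

For a chain with $n$ states, the most irreversible example is the directed $n$-cycle. A rank-$r$ kernel may have infinitely many states, need not factor through $r$ latent states, and may mix arbitrarily slowly. We show that its irreversibility is nevertheless that of a chain with $O(r)$ states. We measure irreversibility by the sector constant $\chi$, which compares the antisymmetric part of the dynamics with the symmetric part.

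Our results are the following.

1. *Decomposition into short cycles.* The law of $(X_0,X_1)$ is a mixture of cycles of length at most $4r-2$ (Theorem 1).
2. *Irreversibility is linear in the rank.* The supremum of $\chi$ over rank-$r$ kernels lies between $\cot\frac{\pi}{2r}$ and $\cot\frac{\pi}{4r-2}$. For latent-state models it equals the lower value (Theorem 2).
3. *A bound for every Markov kernel.* If all but $k$ modes have gap at least $\gamma$, then $\chi\le 4k/\sqrt\gamma$. The same factor limits how much irreversibility can accelerate transitions between two sets (Theorem 4).
4. *Metastable sets without reversibility.* The time-averaged mixing time is $O(r/\phi)$, where $\phi$ is the least escape probability of a half-space in the state embedding (Theorem 5).

The bounds in these four theorems are tight up to absolute constants. We know of no earlier bound on cycle lengths or on $\chi$ in terms of the rank.

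**Related Work.** Low-rank and latent-state models of finite chains were studied in [ZW20, DKW19]. For tensor rank on a product state space, which is a different notion, [Ten26] gives conditions under which low rank forces reversibility.

Cycle decompositions are classical [Kal06]. A decomposition with bounded lengths is known to imply a sector condition [Mat06, KLO12]. There it is a hypothesis, or is derived from the structure of a particular model. Theorem 1 derives it from the rank alone. The constant $\cot(\pi/n)$, with $n$ the number of states or the length of the longest cycle, appears for eigenvalues in [DD46, KS78] and for cross-correlations in [OIK23]. Carathéodory's theorem was used in [JLL96] to realize the nonzero spectrum of a symmetric nonnegative rank-$r$ matrix in order $O(r^2)$. We use the same kind of reduction, and reach a linear size by taking two independent ones.

Without a bound on cycle lengths, the general estimate is $\chi\le\sqrt{2/\gamma_2}$, where $\gamma_2$ is the spectral gap of the symmetrized chain. It follows from Cauchy–Schwarz and diverges in the metastable regime. Comparisons between a chain and its symmetrization that depend on the number of states appear in [MS20], and comparisons that assume a sector condition appear in [GL14].

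The closest precursor of Theorem 4 is the improved Cheeger inequality of Kwok, Lau, Lee, Oveis Gharan and Trevisan [KLL+13] for undirected graphs. We borrow their idea of weighting a threshold by its distance to a few chosen levels. We choose the levels by the Hobby–Rice theorem, as in the theory of $n$-widths [Pin85], and we control all level sets of a function jointly.

The standard mixing bound in terms of conductance has order $\phi^{-2}\log M$, for a lazy chain with starting density at most $M$ [LS93]. For reversible rank-$r$ chains, [KLL+13] gives relaxation time $O(r/\phi)$. Theorem 5 obtains this order for time-averaged mixing from almost every starting point, without reversibility.

**Notations.** The set $\Omega$ is Borel. Densities refer to Lebesgue measure, or to counting measure when $\Omega$ is discrete. We fix an invariant probability $\pi$ and write $(X,Y)=(X_0,X_1)$ with $X_0\sim\pi$. Norms and inner products are those of $L^2(\pi)$. Let $Pf(x)=\mathbb E[f(Y)\mid X=x]$ and $P_s=(P+P^*)/2$. For real $f,g$ put
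$$\mathcal E(f)=\tfrac12\mathbb E\,(f(Y)-f(X))^2,\qquad \mathcal A(f,g)=\tfrac12\mathbb E\,[f(X)g(Y)-g(X)f(Y)].$$
For a set $S$, let $\operatorname{cut}(S)=\mathbb P(X\in S,\ Y\notin S)$. Stationarity gives $\operatorname{cut}(S)=\operatorname{cut}(S^c)$ and $\mathcal E(f)=\|f\|^2-\langle f,Pf\rangle$.

## 2 Decomposing the Transition Law into Short Cycles

We work under the low-rank assumption of [SDGW19].

**Assumption 1.** $p(y|x)=\sum_{k=1}^r u_k(x)v_k(y)$, where the measurable functions $u_k,v_k$ may take either sign.

A *cycle of length $\ell\ge1$* is a cyclically ordered list of distinct states $x_1,\dots,x_\ell$. Its edges are $(x_j,x_{j+1})$, with indices modulo $\ell$. A law on pairs is a *mixture of cycles* if it is the law of a uniformly chosen edge of a random cycle. A process is reversible exactly when cycles of length at most two suffice.

Let $q(x,y)$ be the density of $(X,Y)$ with respect to $\pi\otimes\pi$. Call a finitely supported probability $\mu$ a *cubature* if
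$$\int q(x,y)\,\mu(dy)=1\ \text{ for all }x,\qquad \int q(x,y)\,\mu(dx)=1\ \text{ for all }y. \tag{1}$$
After a null set is discarded, $\pi$ is the mean of a random cubature with at most $2r-1$ atoms (Appendix A). This leads to the following construction.

> **Algorithm 1: Sampling a cycle.**
> 1. Draw two independent copies $\mu,\nu$ of the random cubature.
> 2. Form $F_{\mu,\nu}(dx,dy)=\frac12\,q(x,y)\,[\mu(dx)\nu(dy)+\nu(dx)\mu(dy)]$.
> 3. Write the finite flow $F_{\mu,\nu}$ as a convex combination of cycles.
> 4. Output one of these cycles, chosen according to its weight.

**Theorem 1 (Short cycles).** *Under Assumption 1, the law of $(X,Y)$ is a mixture of cycles of length at most $4r-2$. For every $r$, some kernel of rank $r$ requires cycles of length $2r$.*

No smoothness, mixing or conditioning assumption is needed. Since $P^t$ also has rank at most $r$, the theorem applies to $(X_0,X_t)$ for every lag $t\ge1$.

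## 3 Bounding Irreversibility by the Rank

The *sector constant* $\chi(P)$ is the smallest number such that
$$|\mathcal A(f,g)|\le\chi(P)\sqrt{\mathcal E(f)\,\mathcal E(g)}\qquad\text{for all }f,g\in L^2(\pi).$$
The left side is the mean signed area swept per step by $(f(X_t),g(X_t))$, in absolute value. Thus $\chi$ measures how coherently any two observables can rotate. It vanishes exactly for reversible processes, and it equals $\cot(\pi/n)$ for the directed $n$-cycle.

We can find the exact constant for the latent-state, or soft aggregation, model [DKW19].

**Assumption 2.** Assumption 1 holds with $u_k\ge0$ and $v_k\ge0$.

**Theorem 2 (Irreversibility of low-rank kernels).**

*(a) Under Assumption 1, $\chi(P)\le\cot\dfrac{\pi}{4r-2}<\dfrac{4r}{\pi}$.*

*(b) Under Assumption 2, $\chi(P)\le\cot\dfrac{\pi}{2r}$.*

*(c) For every $r$, the supremum of $\chi(P)$ under Assumption 2 equals $\cot\dfrac{\pi}{2r}$.*

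One might expect $r$ latent states to allow only the irreversibility of an $r$-state chain, namely $\cot(\pi/r)$. Part (c) shows that they allow about twice as much. This happens even when the state embedding consists of exactly $r$ points (Section 6.1).

The standard consequences of a sector condition now hold with constants depending only on $r$.

1. **Oscillations are damped.** Every eigenvalue satisfies $|\operatorname{Im}\lambda|\le\chi\,(1-\operatorname{Re}\lambda)$.
2. **Variance reduction is limited.** Suppose $P_s$ has a spectral gap and $f$ has mean zero. Then the integrated autocovariance $\langle f,(I-P)^{-1}f\rangle$ is at least $(1+\chi^2)^{-1}$ times its value for $P_s$.

For a single eigenvalue, one cubature gives more.

**Proposition 3 (Eigenvalues).** *Under Assumption 1, every nonzero eigenvalue of $P$ on $L^2(\pi)$ is an eigenvalue of a stochastic matrix of order at most $3r$.*

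Karpelevich's description of such eigenvalues [Kar51] therefore constrains continuous-state kernels as well. Order $r$ would not suffice. The lazy directed 4-cycle has rank 3 and eigenvalue $(1+i)/2$, which violates the three-state bound $|\operatorname{Im}\lambda|\le\cot(\pi/3)(1-\operatorname{Re}\lambda)$.

## 4 Extending the Bound to Nearly Low-Rank Kernels

Sampled diffusions, such as those simulated in [SDGW19], have only approximately low rank. We now assume only that few modes are slow.

**Assumption 3.** There are $\gamma\in(0,1]$ and a subspace $W\subset L^2(\pi)$ of dimension at most $k$ such that $\mathcal E(h)\ge\gamma\|h\|^2$ for all $h\perp W$.

This holds if the $(k+1)$-th singular value of $P$ on $L^2(\pi)$ is at most $1-\gamma$. It also holds if the $(k+1)$-th largest eigenvalue of $P_s$ is at most $1-\gamma$. Assumption 1 implies it with $k=r$ and $\gamma=1$.

For disjoint sets $A,B$, the frequency of transitions from $A$ to $B$ is
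$$\operatorname{cap}(A,B)=\mathbb P\big(X_0\in A,\text{ and the next visit to }A\cup B\text{ is in }B\big).$$
Let $\operatorname{cap}_s(A,B)$ be the infimum of $\mathcal E(f)$ over $f:\Omega\to[0,1]$ with $f=1$ on $A$ and $f=0$ on $B$. By the Dirichlet principle, this is the corresponding frequency for $P_s$.

**Theorem 4 (Irreversibility with few slow modes).** *Under Assumption 3, put $\Lambda=\min\{2k/\gamma,\ 4k/\sqrt\gamma\}$. Then*
$$\chi(P)\le\Lambda,\qquad \operatorname{cap}(A,B)\le\Lambda\operatorname{cap}_s(A,B)\quad\text{for all disjoint }A,B.$$

The case $k=1$ recovers the bound $O(1/\sqrt{\gamma_2})$. For a process with $k$ wells, $\gamma_2$ reflects the rare crossings between wells, whereas $\gamma$ reflects relaxation inside them. The new bound therefore does not grow as crossings become rarer. The order $k/\sqrt\gamma$ is optimal (Section 6.2).

## 5 Finding Metastable Sets in the State Embedding

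The error bounds of [SDGW19] grow with the mixing time, and their clusters are identified with metastable sets only in the reversible case. We show that slow mixing produces a metastable set in their embedding whether or not the process is reversible.

When $r$ is the exact rank, the coordinates of their embedding $\mathbf\Psi$ span the same space as $u_1,\dots,u_r$. We therefore call $\{x:\sum_k a_ku_k(x)>t\}$ and its complement *half-spaces*. Define
$$\phi=\inf_{0<\pi(S)\le1/2}\mathbb P(Y\notin S\mid X\in S),$$
and let $\phi_{\rm lin}\ge\phi$ be the same infimum over half-spaces. An empty infimum is taken to be $1$.

A periodic chain never mixes, even if $\phi=1$, so we average over time:
$$\bar t_{mix}=\min\Big\{n\ge1:\ \mathrm{TV}\Big(\frac1n\sum_{t=1}^nP^t(x,\cdot),\ \pi\Big)\le\frac14\ \text{ for $\pi$-a.e. }x\Big\}.$$

**Theorem 5 (Slow mixing implies a metastable half-space).** *Under Assumption 1,*
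$$\frac1{4\phi}\ \le\ \bar t_{mix}\ \le\ \frac{21\,r}{\phi_{\rm lin}}\ \le\ \frac{21\,r}{\phi}.$$

The bound is linear in $1/\phi$ and contains no term for the starting density. The factor $r$ is necessary (Section 6.3).

## 6 Examples

### 6.1 A ring of wells with exit states

Take states $a_j,b_j$ for $j\in\mathbb Z_r$, and let
$$P(a_j,\cdot)=P(b_{j-1},\cdot)=(1-\epsilon)\delta_{a_j}+\epsilon\,\delta_{b_j}.$$
Then $\pi(a_j)=(1-\epsilon)/r$ and $\pi(b_j)=\epsilon/r$. The kernel has rank $r$ and satisfies Assumption 2. Its embedding consists of $r$ points, one for each metastable cluster $\{b_{j-1},a_j\}$.

Put $z(a_j)=e^{2\pi ij/r}$ and $z(b_j)=e^{\pi i(2j+1)/r}$. Then
$$w:=\mathbb E\big[\overline{z(X)}z(Y)\big]=\big(1-\epsilon+\epsilon e^{i\pi/r}\big)^2 .$$
By identity (3) in Appendix B,
$$\chi(P)\ge\frac{\operatorname{Im}w}{1-\operatorname{Re}w}\ \longrightarrow\ \cot\frac{\pi}{2r}\qquad(\epsilon\to0). \tag{2}$$
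The chain of cluster labels has sector constant only $\cot(\pi/r)$ when $r\ge2$. So even a perfect clustering can hide about half of the irreversibility.

### 6.2 The directed cycle

Consider the directed $n$-cycle with $n\ge4$, and let $k\le n/2$. Take $W$ to be spanned by the Fourier modes of frequency $|j|<k/2$. Since $1-\cos(\pi k/n)\ge2k^2/n^2$, Assumption 3 holds with $\gamma=2k^2/n^2$. On the other hand,
$$\chi=\cot(\pi/n)\ge n/4\ge k/(3\sqrt\gamma).$$
For even $n$ and two antipodal states, $\operatorname{cap}/\operatorname{cap}_s=n/2$. Both bounds in Theorem 4 are therefore tight up to a constant.

### 6.3 A biased walk

On $\{1,\dots,r\}$ with $r\ge2$, step down with probability $2\eta$ and up with probability $\eta$ when possible, where $\eta\le1/3$. Otherwise stay. Then $\pi(j)\propto2^{-j}$ and $\pi(1)>1/2$.

A set $S$ with $\pi(S)\le1/2$ has least element $j\ge2$, so $\operatorname{cut}(S)\ge2\eta\pi(j)\ge\eta\pi(S)$. Hence $\phi\ge\eta$. Starting from $r$, Markov's inequality gives $\mathbb P(X_t=1)\le2\eta t/(r-1)$. It follows that $\bar t_{mix}\ge(r-1)/(8\phi)$.

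### 6.4 Why Theorems 1 and 5 need exact rank

On $\{0,1,2,\dots\}$, let $P(j,j-1)=1$ for $j\ge1$, and let $P(0,j)=\pi(j)=(1-\epsilon)\epsilon^j$. For mean-zero $f$ we have $\|Pf\|^2=\epsilon\|f\|^2$. Thus $P$ is within $\sqrt\epsilon$ of rank one, and $\phi\ge(1-\sqrt\epsilon)/2$. However, the only cycle through the edge $(0,j)$ has length $j+1$, and $\bar t_{mix}=\infty$.

**Summary and Future Work.** For cycle lengths, sector constants, transition frequencies and time-averaged mixing, the rank plays the role that the number of states plays for finite chains. We determined the exact sector constant only under Assumption 2. For signed factorizations a factor of about two remains, and we do not know whether cycles of length $2r$ always suffice.

# Appendices

## A Proofs for Section 2

### A.1 Technical Lemmas

**Lemma 1.** *Under Assumption 1, after removing a $\pi$-null set from $\Omega$, we have $P(x,dy)=q(x,y)\pi(dy)$, where $q\ge0$ and (1) holds with $\mu=\pi$. The spaces*
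$$\mathcal U=\operatorname{span}\{q(\cdot,y):y\in\Omega\}\subset\operatorname{span}\{u_k\},\qquad \mathcal V=\operatorname{span}\{q(x,\cdot):x\in\Omega\}$$
*have dimension at most $r$, consist of $\pi$-integrable functions, and contain the constants. Moreover, $P$ maps bounded functions into $\mathcal U$.*

*Proof.* By invariance, $\rho(y)=\int p(y|x)\pi(dx)$ is a density of $\pi$. The sets $\Omega_1=\{0<\rho<\infty\}$ and $\Omega_0=\{x\in\Omega_1:P(x,\Omega_1)=1\}$ have full measure. Restrict to $\Omega_0$ and put $q(x,y)=p(y|x)/\rho(y)$. This gives the first assertion, the integrability and the dimension bounds.

Since $\mathcal V$ is a finite-dimensional space of functions, there are points $y_j$ and a basis $e_j$ of $\mathcal V$ such that $v=\sum_jv(y_j)e_j$ for all $v\in\mathcal V$. Thus
$$q(x,y)=\sum_jq(x,y_j)\,e_j(y).$$
Integrating in $x$ gives $1=\sum_je_j\in\mathcal V$. Integrating against a bounded function $w(y)$ gives $Pw\in\mathcal U$. In particular, $1=P1\in\mathcal U$. ∎

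We use this restriction of $\Omega$ whenever Assumption 1 is in force.

**Lemma 2 ([Win88], Theorems 2.1 and 3.1).** *Let $\pi$ be a probability on a standard Borel space. Let $H$ be an $n$-dimensional space of measurable $\pi$-integrable functions that contains the constants. Then there is a random probability $\mu$ with at most $n$ atoms such that $\mathbb E\mu=\pi$ and, almost surely, $\int h\,d\mu=\int h\,d\pi$ for all $h\in H$.*

On a finite space, this amounts to writing $\pi$ as a convex combination of vertices of a polytope defined by $n$ equations and nonnegativity.

### A.2 Proof of Theorem 1

Both $\mathcal U$ and $\mathcal V$ contain the constants, so $H=\mathcal U+\mathcal V$ has dimension at most $2r-1$. Lemma 2 gives a random $\mu$ with mean $\pi$ and at most $2r-1$ atoms. It satisfies (1), because $\pi$ does and the integrands belong to $H$.

Let $\nu$ be an independent copy. By (1), the measure $q(x,y)\mu(dx)\nu(dy)$ has first marginal $\mu$ and second marginal $\nu$. Hence both marginals of $F_{\mu,\nu}$ equal $(\mu+\nu)/2$, which has at most $4r-2$ atoms. By independence,
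$$\mathbb EF_{\mu,\nu}(dx,dy)=q(x,y)\,\pi(dx)\,\pi(dy),$$
which is the law of $(X,Y)$.

A nonzero finitely supported flow with equal marginals contains a cycle, because every state that is entered is also left. Subtract the largest possible multiple of that cycle. The marginals remain equal and at least one edge disappears. Repeating this writes $F_{\mu,\nu}$ as a convex combination of cycles, each of length at most $4r-2$. The procedure is measurable if we order the atoms lexicographically and always take the first available cycle. This proves the upper bound.

For the lower bound with $r\ge2$, use Section 6.1 with small $\epsilon$. By (2), $\chi>\cot\frac{\pi}{2r-1}$. Lemma 4 below then excludes a mixture of cycles of length at most $2r-1$. For $r=1$, the same example has $\mathbb P(X\ne Y)>0$, so it needs length two. ∎

## B Proofs for Section 3

### B.1 Technical Lemmas

For $z=f+ig$ with $f,g$ real, direct expansion gives
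$$\mathbb E\big[\overline{z(X)}z(Y)\big]=\|z\|^2-\mathcal E(f)-\mathcal E(g)+2i\,\mathcal A(f,g). \tag{3}$$

**Lemma 3.** *Let $0<\theta\le\pi/2$. Then $\chi\le\cot\theta$ if and only if*
$$\operatorname{Re}\Big(e^{-i\theta}\,\mathbb E\big[\overline{z(X)}z(Y)\big]\Big)\le\cos\theta\;\|z\|^2\quad\text{for all complex }z\in L^2(\pi). \tag{4}$$

*Proof.* By (3), inequality (4) says that $2\mathcal A(f,g)\le\cot\theta\,(\mathcal E(f)+\mathcal E(g))$. This follows from $\chi\le\cot\theta$. For the converse, replace $(f,g)$ by $(sf,\pm g/s)$ and optimize over $s>0$. ∎

The next lemma is classical. We include its proof to fix the constant.

**Lemma 4.** *Let $n\ge2$. If the law of $(X,Y)$ is a mixture of cycles of length at most $n$, then (4) holds with $\theta=\pi/n$. Hence $\chi\le\cot(\pi/n)$.*

*Proof.* Both sides of (4) are linear in the law, so it suffices to treat one cycle, of length $\ell\le n$. Write $z(x_j)=\sum_{m=0}^{\ell-1}\hat z_me^{2\pi imj/\ell}$. The left side of (4) is
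$$\sum_m|\hat z_m|^2\cos\Big(\frac{2\pi m}{\ell}-\frac\pi n\Big).$$
For $m=0$, the cosine equals $\cos(\pi/n)$. For $m\ge1$, its argument lies in $[\pi/n,\,2\pi-\pi/n]$, so it is at most $\cos(\pi/n)$. ∎

### B.2 Proof of Theorem 2

Part (a) follows from the upper bound in Theorem 1 and Lemma 4. Part (c) follows from (b) and (2).

For (b), the case $r=1$ is contained in (a). Let $r\ge2$ and $\theta=\pi/2r$. Discard terms that contribute no mass, and rescale so that each $v_k$ is a probability density. Then $\sum_ku_k=1$. We can generate the process by drawing a label $Z_t=k$ with probability $u_k(X_t)$, and then drawing $X_{t+1}$ from $v_{Z_t}$.

The pair $(Z_0,Z_1)$ has equal marginals on at most $r$ labels. Its law is therefore a mixture of cycles of length at most $r$, and it satisfies (4) with angle $2\theta$.

Fix $z$ and define three functions of the label:
$$a(k)=\mathbb E[z(X_0)\mid Z_0=k],\qquad b(k)=\mathbb E[z(X_1)\mid Z_0=k],\qquad c=e^{i\theta}a+e^{-i\theta}b.$$
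Expectations of these functions are taken over $Z_0$. Put $G=e^{i\theta}c(Z_0)+e^{-i\theta}c(Z_1)$. Inequality (4) for the labels gives
$$\mathbb E|G|^2=2\,\mathbb E|c|^2+2\operatorname{Re}\Big(e^{-2i\theta}\,\mathbb E\big[\overline{c(Z_0)}c(Z_1)\big]\Big)\le4\cos^2\theta\;\mathbb E|c|^2.$$
By stationarity, $\mathbb E[z(X_1)\mid Z_1]=a(Z_1)$. Hence
$$\mathbb E\big[\overline{z(X_1)}\,G\big]=\mathbb E\big[(e^{i\theta}\bar b+e^{-i\theta}\bar a)\,c\big]=\mathbb E|c|^2.$$
Cauchy–Schwarz now yields $\mathbb E|c|^2\le4\cos^2\theta\,\|z\|^2$.

On the other hand, pointwise,
$$|c|^2=|a-b|^2+4\cos\theta\,\operatorname{Re}\big(e^{-i\theta}\bar ab\big).$$
Since $X_0$ and $X_1$ are independent given $Z_0$, we have $\mathbb E[\bar ab]=\mathbb E[\overline{z(X_0)}z(X_1)]$. Drop the term $|a-b|^2$, take expectations and divide by $4\cos\theta$. This gives (4), and Lemma 3 completes the proof. ∎

### B.3 Proof of Proposition 3

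Let $Pz=\lambda z$ with $\lambda\ne0$ and $z\ne0$. The image of the bounded functions under $P$ is finite-dimensional and dense in the range of $P$, so it is the whole range. Thus $z$ is essentially bounded. Replacing $z$ by $\lambda^{-1}Pz$, we may assume that $z$ is bounded and that the equation holds at every point.

Apply Lemma 2 to $H=\mathcal V+\mathcal V\operatorname{Re}z+\mathcal V\operatorname{Im}z$. We obtain $\mu=\sum_j\mu_j\delta_{x_j}$ with at most $3r$ atoms such that, for every $x$,
$$\sum_jq(x,x_j)\mu_j=1,\qquad\sum_jq(x,x_j)\mu_j\,z(x_j)=\lambda z(x).$$
The first identity makes the matrix $(q(x_i,x_j)\mu_j)_{ij}$ stochastic. The second shows that $(z(x_j))_j$ is nonzero and is an eigenvector with eigenvalue $\lambda$. ∎

## C Proofs for Section 4

### C.1 Technical Lemmas

We use the Hobby–Rice theorem [HR65]: given $n$ integrable real functions on a compact interval, some $\pm1$-valued step function with at most $n+1$ pieces is orthogonal to all of them.

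**Lemma 5 (Folding an observable).** *Let $f$ be bounded and real. Let $W$ be a space of $\pi$-integrable functions, of dimension at most $k$, that contains a function with nonzero mean. Then there are a 1-Lipschitz function $\zeta:\mathbb R\to\mathbb R$ and a nonempty set $T\subset\mathbb R$ of at most $k$ points such that*
$$\int\zeta(f)\,w\,d\pi=0\ \text{ for all }w\in W,\qquad|\zeta(t)|\ge\operatorname{dist}(t,T)\ \text{ for all }t.$$

*Proof.* Choose a basis $w_1,w_2,\dots$ of $W$ in which only $w_1$ has nonzero mean. Let $f$ take values in $[m,M]$, and put $\psi_j(t)=\int_{\{f>t\}}w_j\,d\pi$.

Hobby–Rice gives a $\pm1$-valued step function $s$ on $[m,M]$, with at most $k$ pieces, that is orthogonal to $\psi_j$ for all $j\ge2$. Extend its first and last pieces to cover $\mathbb R$, and set $\zeta(t)=C+\int_m^ts$. By Fubini's theorem, $\int\zeta(f)w_j\,d\pi=\int_m^Ms\,\psi_j=0$ for $j\ge2$. Choose $C$ so that $\int\zeta(f)w_1\,d\pi=0$ as well.

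On the $i$-th piece, $\zeta(t)=\pm(t-t_i)$ for some real $t_i$. Take $T=\{t_i\}$. ∎

**Lemma 6.** *Let $\zeta$ be 1-Lipschitz, $a\le b$ and $0<\beta\le1$. Then*
$$\int_a^b|\zeta|\le\frac{1+\beta^{-1}}4\,(b-a)^2+\beta\,\zeta(a)\zeta(b).$$

*Proof.* Write $u=\zeta(a)$, $v=\zeta(b)$ and $\delta=b-a$.

Suppose $uv<0$. A zero of $\zeta$ splits $[a,b]$ into intervals of lengths $\delta_1\ge|u|$ and $\delta_2\ge|v|$. The integral is at most
$$\frac{\delta_1^2+\delta_2^2}2=\frac{\delta^2}2-\delta_1\delta_2\le\frac{\delta^2}2+uv,$$
which implies the claim.

Otherwise, we may assume $u,v\ge0$. Integrating $|\zeta(t)|\le\min\{u+t-a,\ v+b-t\}$ gives
$$\int_a^b|\zeta|\le\frac{\delta^2}4+\frac{\delta(u+v)}2-\frac{(u-v)^2}4\le\frac{\delta^2}4+\frac{\delta^2}{4\beta}+\frac\beta4\big[(u+v)^2-(u-v)^2\big].$$
The last term is $\beta uv$. ∎

For bounded $f$, let $c_f(t)=\operatorname{cut}(\{f>t\})$. For $u>0$, let $L_f(u)$ be the Lebesgue measure of $\{t:c_f(t)>u\}$.

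**Lemma 7 (Level sets).** *Under Assumption 3, every bounded real $f$ satisfies*
$$\int_0^\infty L_f(u)^2\,du\le\Lambda\,\mathcal E(f).$$

*Proof.* Since $\mathcal E(1)=0$, the constant function is not orthogonal to $W$. So Lemma 5 applies. Put $h=\zeta(f)$. Then $h\perp W$ and $\mathcal E(h)\le\mathcal E(f)$, which gives
$$\mathbb E[h(X)h(Y)]=\|h\|^2-\mathcal E(h)\le(\gamma^{-1}-1)\,\mathcal E(f).$$

A level $t$ is crossed between $f(X)$ and $f(Y)$ with probability $2c_f(t)$. Apply Lemma 6 to the interval with these endpoints and take expectations:
$$2\int|\zeta(t)|\,c_f(t)\,dt\le\Big[\frac{1+\beta^{-1}}2+\beta(\gamma^{-1}-1)\Big]\mathcal E(f).$$
The bracket equals $1/\gamma$ at $\beta=1$, and it is at most $2/\sqrt\gamma$ at $\beta=\sqrt\gamma$. Hence
$$\int|\zeta|\,c_f\le\frac{\Lambda}{4k}\,\mathcal E(f). \tag{5}$$

The set $\{|\zeta|\le s\}$ has measure at most $2ks$. Every set $I\subset\mathbb R$ of measure $L$ therefore satisfies
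$$\int_I|\zeta|\ge\int_0^\infty(L-2ks)_+\,ds=\frac{L^2}{4k}.$$
Take $I=\{c_f>u\}$ and integrate over $u$. This gives $\int|\zeta|\,c_f\ge\frac1{4k}\int_0^\infty L_f^2$. Combining with (5) proves the lemma. ∎

### C.2 Proof of Theorem 4

By stationarity,
$$\mathcal A(f,g)=\tfrac12\mathbb E\big[(f(X)-f(Y))(g(X)+g(Y)-1)\big].$$
For indicator functions, the second factor has absolute value at most one. Together with antisymmetry, this gives
$$|\mathcal A(1_S,1_{S'})|\le\min\{\operatorname{cut}(S),\operatorname{cut}(S')\}.$$

Let $f,g$ be bounded. The form $\mathcal A$ is bilinear and vanishes when either argument is constant. Decomposing both functions into level sets, we obtain
$$|\mathcal A(f,g)|\le\iint\min\{c_f(s),c_g(t)\}\,ds\,dt=\int_0^\infty L_f(u)L_g(u)\,du\le\Lambda\sqrt{\mathcal E(f)\mathcal E(g)}.$$
The last step uses Cauchy–Schwarz and Lemma 7. Both forms are continuous on $L^2(\pi)$, so $\chi\le\Lambda$.

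For the second claim, let $A\subset S\subset B^c$. On the event defining $\operatorname{cap}(A,B)$, there is an $n\ge0$ with
$$X_0\in A,\qquad X_1,\dots,X_n\in S\setminus A,\qquad X_{n+1}\notin S.$$
Shift the $n$-th of these events back by $n$ steps in the two-sided stationary process. The shifted events are disjoint, because $-n$ is the last visit to $A$ up to time $0$. They all lie in $\{X_0\in S,\ X_1\notin S\}$. Hence $\operatorname{cap}(A,B)\le\operatorname{cut}(S)$.

If $f$ is admissible in the definition of $\operatorname{cap}_s$, this applies to $S=\{f>t\}$ for every $t\in[0,1)$. So $L_f(u)\ge1$ for $0<u<\operatorname{cap}(A,B)$. Lemma 7 gives $\operatorname{cap}(A,B)\le\Lambda\mathcal E(f)$, and we take the infimum over $f$. ∎

## D Proofs for Section 5

### D.1 Technical Lemma

Write $\operatorname{osc}h=\operatorname{ess\,sup}h-\operatorname{ess\,inf}h$.

**Lemma 8.** *Under Assumption 1, let $h$ be bounded with $|h-Ph|\le1$. Suppose $\operatorname{osc}h>2rD$ for some $D>1$. Then some level set $S=\{h>t\}$ has $0<\pi(S)<1$ and*
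$$\operatorname{cut}(S)\le\frac{3}{2(D-1)}\min\{\pi(S),\pi(S^c)\}.$$

*Proof.* Apply Lemma 5 to $h$ with $W=\mathcal V$, so that $\mathbb E[\zeta(h(Y))\mid X]=0$. The points within distance $D$ of $T$ have total measure at most $2rD$. Hence some $t$ strictly between $\operatorname{ess\,inf}h$ and $\operatorname{ess\,sup}h$ has $|\zeta(t)|\ge D$. Put $\xi=h-t$. Since $\zeta$ is 1-Lipschitz,
$$\mathbb E\big[\,|\xi(Y)|\ \big|\ X\big]\ge\big|\mathbb E[\zeta(t)-\zeta(h(Y))\mid X]\big|\ge D. \tag{6}$$

Let $S=\{h>t\}$, $\sigma=1_S-1_{S^c}$ and $m=\min\{\pi(S),\pi(S^c)\}$. Define the overshoot
$$O=|\xi(Y)|\,1\{\sigma(X)\ne\sigma(Y)\}=\tfrac12\big(|\xi(Y)|-\sigma(X)\xi(Y)\big).$$
Stationarity gives $2\,\mathbb EO=\int\sigma\,(h-Ph)\,d\pi$. Since $h-Ph$ has mean zero,
$$\mathbb EO=\int_S(h-Ph)\,d\pi=-\int_{S^c}(h-Ph)\,d\pi\le m.$$

By (6) and $|P\xi|\le|\xi|+1$, we have $2\,\mathbb E[O\mid X]\ge D-1-|\xi(X)|$. The left side is also nonnegative, so
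$$\int(D-1-|\xi|)_+\,d\pi\le2m.$$

Finally, integrate the inequality $D-1\le|\xi(Y)|+(D-1-|\xi(Y)|)_+$ over the event $\{\sigma(X)\ne\sigma(Y)\}$, which has probability $2\operatorname{cut}(S)$. This gives $2(D-1)\operatorname{cut}(S)\le m+2m$. ∎

### D.2 Proof of Theorem 5

For the upper bound, we may assume $\phi_{\rm lin}>0$. Given a Borel set $B$, put $h=\sum_{t=1}^nP^t1_B$. Then
$$|h-Ph|=|P1_B-P^{n+1}1_B|\le1.$$
By Lemma 1, $h\in\mathcal U$, so its level sets are half-spaces. Lemma 8 therefore excludes $\operatorname{osc}h>2rD$ whenever $D>1+3/(2\phi_{\rm lin})$. Since $\phi_{\rm lin}\le1$,
$$\operatorname{osc}h\le2r+\frac{3r}{\phi_{\rm lin}}\le\frac{5r}{\phi_{\rm lin}}.$$
The mean of $h$ is $n\pi(B)$. Hence, for almost every $x$,
$$\Big|\frac1n\sum_{t=1}^nP^t(x,B)-\pi(B)\Big|\le\frac{5r}{n\,\phi_{\rm lin}}.$$
Total variation can be computed over a countable generating algebra, so one null set serves for all $B$. Taking $n=\lceil20r/\phi_{\rm lin}\rceil\le21r/\phi_{\rm lin}$ proves the upper bound.

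For the lower bound, suppose $n=\bar t_{mix}$ is finite, and let $0<\pi(S)\le1/2$. A union bound in the stationary process gives
$$\mathbb P(X_t\notin S\mid X_0\in S)\le t\operatorname{cut}(S)/\pi(S).$$
The average of the left side over $1\le t\le n$ is at least $\pi(S^c)-1/4\ge1/4$. Hence $n\operatorname{cut}(S)/\pi(S)\ge1/4$. Taking the infimum over $S$ completes the proof. ∎
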